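# A Leave-One-Out Proof that Gene Preselection Recovers the Markov Boundary

Claude

*Autonomous unpublished manuscript*

## Abstract

Inferring a gene regulatory network is much cheaper if each gene is first given a short list of possible regulators. The SDCI method builds this list by penalized prediction, and its main theorem identifies the list with the gene's Markov boundary. The existing proof attaches a divergence to every set of genes, argues by contradiction, and ends by quoting the minimality of Markov boundaries. We give a direct proof that needs none of these steps. A list that misses a boundary gene predicts no better than an ideal predictor that misses only that gene, and a path with at most two edges shows that even this predictor is suboptimal. The only analytic tool is $\log t\le t-1$. The proof covers every valid penalty, gives an explicit sufficient one, and does not require positive densities.

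## 1. Introduction

Gene regulatory networks involve thousands of genes, a size at which differentiable causal discovery (Zheng et al., 2018; Brouillard et al., 2020) is expensive. Sparse Differentiable Causal Graph Inference, or SDCI (Anonymous, 2023), therefore begins by selecting a few predictors for each gene. Theorem 1 of that paper states that this stage keeps exactly the gene's parents, its children, and its children's other parents. Nazaret et al. (2024) prove the corresponding statement for their method by the same argument. These two proofs are the closest earlier work.

Related results connect Markov boundaries with optimal prediction from a single distribution (Statnikov et al., 2013; Strobl & Visweswaran, 2015). There are versions for mutual information (Yu et al., 2018), conditional entropy (Nguyen et al., 2026), and squared loss (Wan et al., 2026). Das et al. (2026) give a short argument for a temporal analogue of the SDCI theorem. They take the key fact, that omitting a boundary variable causes a strictly positive loss, directly from their faithfulness and positivity assumptions.

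We prove the SDCI theorem, including this fact, from the definitions. The simplification is to *enlarge a competing set before scoring it*, until only one gene is left out. We then never need to determine which sets are Markov blankets.

The ingredients are classical. Dependence given all remaining variables is the strong relevance of Kohavi & John (1997). Its link with the Markov boundary appears in Tsamardinos & Aliferis (2003) and underlies the total conditioning method of Pellet & Elisseeff (2008). The formula for a node's conditional distribution given all other nodes is in Pearl (1988), and the use of a small penalty follows Brouillard et al. (2020) and the SDCI proof. Our contribution is the short, self-contained proof obtained by combining them.

## 2. Background

**The data.** Let $V$ be a set of $d$ genes with expression levels $X=(X_v)_{v\in V}$. A finite family $\mathcal I$ of subsets of $V$ lists the experimental regimes. In regime $I$ the genes of $I$ are perturbed, $X$ has density $p^I$, and expectation is written $\mathbb E^I$.

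Densities and integrals refer to a product of $\sigma$-finite measures, one for each gene, and densities may vanish. This allows counts and continuous levels. It also allows exact knockouts, by using Lebesgue measure plus an atom at zero.

**Background on causal discovery.** All regimes factorize along a directed acyclic graph $G^*$:

$$p^I(x)=\prod_{v\in V}p^I_v(x_v\mid x_{\mathrm{pa}(v)}).\tag{1}$$

Here $p_v^I$ is the natural mechanism of $v$ if $v\notin I$, and a perturbed mechanism otherwise.

Fix a gene $g$ and put $W=V\setminus\{g\}$. Let $B=\mathrm{bo}^{G^*}_g\subseteq W$ consist of the parents of $g$, its children, and the other parents of its children. We call $B$ the Markov boundary, but use only this graphical definition.

A path is *open given $A$* if each of its colliders is in $A$ or has a descendant in $A$, and none of its other interior vertices is in $A$. In a distribution *faithful* to $G^*$, two genes outside $A$ that are joined by such a path are conditionally dependent given $X_A$.

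**Gene preselection.** For each $S\subseteq W$, a model supplies conditional densities $f^I_\phi(x_g\mid x_S)$. The first stage of SDCI solves

$$\hat S_g=\arg\max_{S\subseteq W}\ \{L(S)-\lambda|S|\},\qquad L(S)=\sup_\phi\sum_{I\not\ni g}\mathbb E^I\log f^I_\phi(X_g\mid X_S).\tag{2}$$

The sum runs over the regimes in $\mathcal I$ that do not target $g$.

## 3. Leave-One-Out Comparison

**Intuition.** For $A\subseteq W$, define the score of the true conditionals,

$$\ell(A)=\sum_{I\not\ni g}\mathbb E^I\log p^I(X_g\mid X_A).$$

No predictor whose inputs lie in $A$ can score more than $\ell(A)$. So if $S$ misses a gene $h\in B$, we may give it every input except $h$ and obtain

$$L(S)\ \le\ \ell(W\setminus\{h\})\ <\ \ell(W)\ =\ L(B).\tag{3}$$

The proof consists of checking these three relations and then accounting for the penalty.

**The model.** We make three assumptions.

- **A1 (Faithfulness).** The observational regime $\emptyset$ belongs to $\mathcal I$, and $p^\emptyset$ is faithful to $G^*$.
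- **A2 (Finite scores).** For each regime $I\not\ni g$, $\ \mathbb E^I|\log p^I(X_g\mid X_W)|<\infty$.
- **A3 (Capacity).** With inputs $B$, the model can approach the true conditionals $p^I(x_g\mid x_B)$ in expected log-likelihood. That is, $L(B)=\ell(B)$.

All three are used in Appendix A of Anonymous (2023): A1 in its Eq. (8) and final step, A2 to obtain its Eq. (6), and A3 to obtain its Eq. (7). That proof also assumes strictly positive densities, which we do not. The supremum in (2) need not be attained.

## 4. Theoretical guarantees

For $h\in W$, the cost of leaving out $h$ is

$$\delta_h=\ell(W)-\ell(W\setminus\{h\}).$$

This is the conditional mutual information of $X_g$ and $X_h$ given all other genes, summed over the regimes in (2). It may be infinite. A minimum over the empty set is taken to be $+\infty$.

**Theorem 1.** *Assume A1–A3. Then $\delta_h>0$ for every $h\in B$, and problem (2) has the unique solution $\hat S_g=\mathrm{bo}^{G^*}_g$ whenever*

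$$0<\lambda<\min_{h\in B}\frac{\delta_h}{|B|}.$$

*More precisely, for $\lambda>0$, the set $B$ is the unique solution if and only if*

$$\lambda<\lambda^*:=\min_{S\subseteq W,\ |S|<|B|}\frac{L(B)-L(S)}{|B|-|S|}.$$

The proof is in Appendix A. Because the last condition is necessary and sufficient, it includes every penalty allowed by the original proof. Positive weights on the regimes, as in Nazaret et al. (2024), can be inserted in $L$ and $\ell$ without changing the argument.

If the assumptions hold for every gene, one small $\lambda$ works for all of them, and no true parent is discarded. The output is also sparse. Each selected pair $(h,g)$ lies within some set $\{v\}\cup\mathrm{pa}(v)$, so if all in-degrees are at most $k$, at most $dk(k+1)$ candidate edges remain.

## 5. Results

The proofs of Anonymous (2023) and Nazaret et al. (2024) bound a predictor on $S$ by the true conditional given $S$ itself. They must then decide which sets $S$ lose no information, and for this they quote the theorem that every Markov blanket contains $B$.

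In (3) we condition on $W\setminus\{h\}$ instead. This set automatically contains every common child of $g$ and $h$, so the definition of faithfulness applies at once. The table lists the resulting differences.

| | Earlier proof | Present proof |
|---|---|---|
| Bounding a competitor | Two Kullback–Leibler decompositions under infima | Gibbs' inequality on a larger set |
| Graphical input | Blanket and minimality theorems, quoted | Cancellation in (1) and a path with at most two edges |
| Choosing a valid $\lambda$ | One divergence for each set smaller than $B$ | One number for each gene in $B$ |
| Final step | Contradiction, then inclusion and cardinality | Direct comparison of scores |
| Positive densities | Assumed | Not needed |

The last row matters for the intended application. The knockouts simulated in the SDCI paper are point masses at zero, so those regimes do not have strictly positive densities.

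## 6. Discussion

The correctness of preselection comes down to $|B|$ leave-one-out comparisons. Like the original theorem, ours concerns exact maximization of the population score. It makes no claim about finite samples or gradient-based training.

The capacity assumption deserves attention in practice. Perturbing a child of $g$ can change the best prediction of $g$, so the predictor should be allowed to depend on the regime. Appendix B shows that the conclusion can fail otherwise.

## References

Anonymous. Sparse causal discovery for scalable gene regulatory network inference. Submitted to the *ICML Workshop on Computational Biology*, 2023.

Brouillard, P., Lachapelle, S., Lacoste, A., Lacoste-Julien, S., and Drouin, A. Differentiable causal discovery from interventional data. *Neural Information Processing Systems*, 2020.

Cover, T. M. and Thomas, J. A. *Elements of Information Theory*. Wiley, 2nd edition, 2006.

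Das, S., Chakraborty, D., and Maulik, R. SC3D: Dynamic and differentiable causal discovery for temporal and instantaneous graphs. arXiv:2602.02830, 2026.

Kohavi, R. and John, G. H. Wrappers for feature subset selection. *Artificial Intelligence*, 97, 1997.

Nazaret, A., Hong, J., Azizi, E., and Blei, D. Stable differentiable causal discovery. *International Conference on Machine Learning*, PMLR 235:37413–37445, 2024.

Nguyen, K., Duong, B., Huynh, V., and Nguyen, T. Neural autoregressive flows for Markov boundary learning. arXiv:2603.20791, 2026.

Pearl, J. *Probabilistic Reasoning in Intelligent Systems*. Morgan Kaufmann, 1988.

Pellet, J.-P. and Elisseeff, A. Using Markov blankets for causal structure learning. *Journal of Machine Learning Research*, 9:1295–1342, 2008.

Statnikov, A., Lytkin, N. I., Lemeire, J., and Aliferis, C. F. Algorithms for discovery of multiple Markov boundaries. *Journal of Machine Learning Research*, 14, 2013.

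Strobl, E. V. and Visweswaran, S. Markov boundary discovery with ridge regularized linear models. arXiv:1509.03935, 2015.

Tsamardinos, I. and Aliferis, C. F. Towards principled feature selection: Relevancy, filters and wrappers. *Artificial Intelligence and Statistics*, 2003.

Wan, S., Gorantla, A., Liu, H., and Candan, K. S. The good, the bad, and the ugly of Markov boundary for tabular prediction. arXiv:2605.29411, 2026.

Yu, K., Liu, L., and Li, J. A unified view of causal and non-causal feature selection. arXiv:1802.05844, 2018.

Zheng, X., Aragam, B., Ravikumar, P., and Xing, E. P. DAGs with NO TEARS: Continuous optimization for structure learning. *Neural Information Processing Systems*, 2018.

## A. Proof of the theorem

We use Gibbs' inequality (Cover & Thomas, 2006) in the following form. For a regime $I\not\ni g$, a set $A\subseteq W$, and any conditional density $f(x_g\mid x_A)$,

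$$\mathbb E^I\log f(X_g\mid X_A)\le \mathbb E^I\log p^I(X_g\mid X_A).\tag{4}$$

When $A=W$, equality implies $p^I(x)=f(x_g\mid x_W)\,p^I(x_W)$ almost everywhere. The standard derivation is recalled after the proof.

*Proof of Theorem 1.* A predictor with inputs $S$ is also a predictor with inputs $A$, for any $A\supseteq S$. Summing (4) over the regimes and taking the supremum over $\phi$ therefore gives

$$L(S)\le\ell(A)\qquad\text{whenever } S\subseteq A\subseteq W.\tag{5}$$

*Step 1: no set predicts better than $B$.* In (1), only the factors of $g$ and of its children involve $x_g$. Their product is a function $a^I(x_g,x_B)$. The other factors cancel on conditioning, so $p^I$-almost surely

$$p^I(x_g\mid x_W)=\frac{a^I(x_g,x_B)}{\int a^I(t,x_B)\,dt}.$$

This depends on $x_W$ only through $x_B$, so it also equals $p^I(x_g\mid x_B)$. Hence $\ell(W)=\ell(B)=L(B)$ by A3, and this number is finite by A2. Taking $A=W$ in (5) gives $L(S)\le L(B)$ for every $S$.

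*Step 2: missing a gene of $B$ has a positive cost.* Let $h\in B$. If $h\notin S$, then (5) with $A=W\setminus\{h\}$ gives

$$L(S)\le L(B)-\delta_h.\tag{6}$$

Now apply (4) with $A=W$ and $f=p^I(x_g\mid x_{W\setminus\{h\}})$. Each regime contributes a nonnegative amount to $\delta_h$, and contributes zero only if $X_g$ and $X_h$ are independent given $X_{W\setminus\{h\}}$ in that regime. But $G^*$ contains one of the paths

$$h\to g,\qquad g\to h,\qquad g\to c\leftarrow h,$$

and each of these is open given $W\setminus\{h\}$. By A1, the observational contribution is positive. Thus $\delta_h>0$.

*Step 3: the penalty.* Let $\lambda>0$. By Step 1, every set larger than $B$ has a strictly lower penalized score than $B$. Every other set $S\ne B$ misses some $h\in B$, so $L(B)-L(S)\ge\delta_h>0$ by (6). Those with $|S|=|B|$ therefore score strictly lower as well. Those with $|S|<|B|$ all score strictly lower exactly when $\lambda<\lambda^*$, and the same bound gives $\lambda^*\ge\min_{h\in B}\delta_h/|B|>0$. ∎

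*Derivation of (4).* The ratio $R=f(X_g\mid X_A)/p^I(X_g\mid X_A)$ is defined almost surely, and

$$\mathbb E^I R\le\iint f(x_g\mid x_A)\,p^I(x_A)\,dx_g\,dx_A=1.$$

Since $\log R\le R-1$,

$$\log f(X_g\mid X_A)\le\log p^I(X_g\mid X_A)+R-1.$$

For $A=W$, this and A2 show that every conditional density of $x_g$ has an expected log-likelihood in $[-\infty,\infty)$. We may therefore take expectations for any $A$, which gives (4).

If equality holds for $A=W$, then $\mathbb E^I[R-1-\log R]\le0$, which forces $R=1$ almost surely. The densities $p^I(x)$ and $f(x_g\mid x_W)p^I(x_W)$ then agree almost everywhere on $\{p^I>0\}$. Both integrate to one, so they agree almost everywhere. ∎

## B. Shared predictors

Theorem 1 allows any sharing of parameters between regimes, provided A3 holds. The following example shows that A3 cannot be replaced by the assumption that one predictor, common to all regimes, is arbitrarily flexible.

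Take three genes $g,c,h$ with values in $\{-1,1\}$ and the single edge $g\to c$, so that $B=\{c\}$. Let the regimes be $\emptyset$, $\{c\}$ and $\{h\}$, with

$$p^\emptyset=\tfrac18\left(1+\tfrac12x_gx_c\right),\qquad p^{\{c\}}=\tfrac18,\qquad p^{\{h\}}=\tfrac18\left(1+\tfrac12x_gx_c\right)\left(1+\tfrac12x_h\right).$$

These distributions are positive and satisfy (1), A1 and A2. Their average $\bar p$ has

$$\bar p(x_g\mid x_c,x_h)=\frac12\left(1+x_gx_c\,\frac{4+x_h}{12+2x_h}\right).$$

The last fraction is $5/14$ at $x_h=1$ and $3/10$ at $x_h=-1$, so this conditional depends on both $x_c$ and $x_h$.

Suppose that one unrestricted predictor is used in all three regimes. Gibbs' inequality for $\bar p$ gives $L(S)=3\,\mathbb E_{\bar p}\log\bar p(X_g\mid X_S)$, and its equality case shows that $\{c,h\}$ scores strictly higher than each proper subset. For all small $\lambda>0$, problem (2) then returns $\{c,h\}\ne B$.
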